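# On Distributional Q-learning in Q-Value Uniform Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning converges in every Q-value uniform decision process (QDP), a class of environments whose dynamics may depend on the whole history. We ask which other learners share this guarantee. We show that a smooth incremental learner can do so only if, at its limit and to first order, it moves its value estimates in proportion to the temporal-difference error. We then measure how far distributional Q-learning can go wrong. Suppose that returns lie in $[0,1]$ and the true value is $\mu$. A learner that stores probabilities converges to $\mu$. A learner that stores logits can oscillate over almost all of $[0,1]$. A learner that stores quantiles lies in between. Up to the usual discretization term, its estimate is asymptotically at most $\mu\ln(e/\mu)$. For small $\mu$, some QDP keeps that estimate above $(1-o(1))\,\mu\ln(1/\mu)$ forever, however large the number of quantiles.

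## 1 Introduction

Temporal-difference (TD) methods are usually analyzed in Markov decision processes (MDPs), although the state available to an agent is seldom Markov. Majeed and Hutter [2018] proved that Q-learning needs much less. It converges whenever the optimal action-values are a function of the state, even if the reward and transition laws keep changing. They call such environments QDPs.

Their work fixes the algorithm and asks for the environments in which it converges. We fix the class QDP and ask for the algorithms that converge in it. The question matters because many agents do not update a value directly. They learn a distribution of returns and act on its mean [Bellemare *et al.*, 2017; Dabney *et al.*, 2018], and this has been recommended even when only the mean is wanted [Rowland *et al.*, 2023; Farebrother *et al.*, 2024].

In a QDP, the optimal return distribution of a state may change with the history, but its mean does not. One might therefore expect the learned distribution to keep moving while its mean settles. We show that this depends on how the distribution is stored. While a learner moves between two distributions of equal mean, its own mean can change. A QDP can repeat this transient forever, and bootstrapping can amplify it and make it permanent. For quantile learners we find the limit of this amplification, including its leading constant.

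Section 2 fixes the framework and Section 3 defines the learners. Section 4 states the results and Section 5 relates them to earlier work. The proofs are in Section 6. Section 7 works through small domains, and Section 8 concludes.

## 2 Setup

An agent takes actions from a finite set $\mathcal A$. After a history $h$ and an action $a$, the environment draws an observation and a reward from a law that may depend on all of $h$. A map $\phi$ sends histories to a finite state set $\mathcal S$, and $p_h(s'r|sa)$ denotes the induced law of the next state and reward.

The discount factor is $\gamma\in[0,1)$. Rewards lie in $[0,1-\gamma]$, so returns lie in $[0,1]$.

**Definition 1 (QDP)** *The process is a QDP if its optimal action-values satisfy $Q^*(h,a)=q^*(\phi(h),a)$ for some table $q^*$.*

Write $v^*(s):=\max_a q^*(s,a)$. The Bellman equation has a unique bounded solution. Hence a process is a QDP with table $q^*$ exactly when the TD error

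$$\delta(s,a,r,s'):=r+\gamma v^*(s')-q^*(s,a) \tag{1}$$

has mean zero under $p_h(\cdot|sa)$ for every $h$ and $a$. In particular, any history-dependent switching among laws with zero mean TD error gives a QDP.

## 3 Incremental and Distributional Learners

**Definition 2 (Incremental learner)** *An incremental learner has a parameter $\theta\in\Theta\subseteq\mathbb R^d$, a value estimate $q(\theta)\in\mathbb R^{\mathcal S\times\mathcal A}$, and an update*

$$\theta_{t+1}=\theta_t+\alpha_t(s_t,a_t)\,g(\theta_t;s_t,a_t,r_{t+1},s_{t+1}).$$

We write $q_t:=q(\theta_t)$. The following three learners keep a distribution for each state-action pair and use its mean as the estimate. Each has a resolution $m$. On a transition $(s,a,r,s')$, each picks a greedy action $a'$ at $s'$ and forms a *target*, the law of $r+\gamma Z$ with $Z$ drawn from the distribution stored at $(s',a')$.

**Probability learner.** It stores a probability vector $p$ on the atoms $0,1/m,\dots,1$. It projects the target to a vector $\hat p$ by splitting each point between its neighboring atoms so that the mean is preserved. It then sets $p\leftarrow p+\alpha(\hat p-p)$ [Rowland *et al.*, 2018].

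**Logit learner.** It stores logits $\ell$ with $p=\mathrm{softmax}(\ell)$ and takes the cross-entropy step $\ell\leftarrow\ell+\alpha(\hat p-p)$. This is the tabular form of the update of Bellemare *et al.* [2017].

**Quantile learner.** It stores $m$ equally weighted *entries* $\theta(s,a,i)$. Entry $i$ has *level* $\tau_i:=(2i-1)/(2m)$. With $\hat S(y)$ the target's mass on $[y,\infty)$, the update is

$$\theta(s,a,i)\leftarrow\theta(s,a,i)+\alpha\big(\hat S(\theta(s,a,i))-\tau_i\big). \tag{2}$$

This is the quantile regression rule of Dabney *et al.* [2018], with the quantiles indexed from the top.

The mean of the probability learner follows the Q-learning update exactly [Lyle *et al.*, 2019], so it inherits convergence in QDPs. The other two learners need a separate analysis.

## 4 Main Results

We allow the same learning rates as the QDP convergence theorem.

**Assumption 3 (Learning rates)** *The rates $\alpha_t(s,a)\in[0,1]$ are chosen before the transition is seen and vanish unless $(s,a)=(s_t,a_t)$. Almost surely, $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t^2(s,a)<\infty$ for every pair.*

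Rates are *count-based* if the $n$-th update of each pair uses the $n$-th term of a fixed sequence with these properties, such as $1/n$. A learner is *QDP-consistent* if $q_t\to q^*$ almost surely in every QDP, from every initial parameter, whenever Assumption 3 holds.

**Theorem 4 (Consistency forces the TD error)** *Take a QDP-consistent learner and an MDP whose states all communicate. Suppose that in this MDP, under uniformly random actions and any rates satisfying Assumption 3, $\theta_t\to\bar\theta$ almost surely from every start. Let $g$ be continuous and $q$ differentiable at $\bar\theta$. Then for every pair $(s,a)$ at which (1) can take both signs, there is a vector $G_{sa}$ such that*

$$Dq(\bar\theta)\,g(\bar\theta;s,a,r,s')=\delta(s,a,r,s')\,G_{sa}\qquad\text{for all }r,s'. \tag{3}$$

Whatever else such a learner stores, at its limit it performs Q-learning with a matrix gain. The quantile learner is discontinuous and only approximately correct even in MDPs, so for it we ask how large the error can be. Put

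$$\Phi(\mu):=\int_0^1\min\{1,\mu/y\}\,dy,$$

which equals $\mu\ln(e/\mu)$ for $0<\mu\le1$.

**Theorem 5 (Quantile learner)**

*(a) In every QDP, under Assumption 3, almost surely for every pair,*

$$\limsup_{t\to\infty} q_t(s,a)\le\Phi\Big(q^*(s,a)+\frac1{2m(1-\gamma)}\Big).$$

*(b) Fix $\gamma\in(0,1)$ and $\varepsilon>0$. For every sufficiently small $\mu>0$ and all count-based rates, there is a one-action QDP with the following properties. Every state is visited infinitely often, some state $s^\circ$ has value $\mu$, and for every sufficiently large $m$, almost surely*

$$\liminf_{t\to\infty} q_t(s^\circ)\ge(1-\varepsilon)\,\mu\ln(1/\mu).$$

With many quantiles, the worst overestimation factor is therefore $(1+o(1))\ln(1/\mu)$ as $\mu\to0$, for every $\gamma\in(0,1)$. The logit learner has no comparable protection.

**Theorem 6 (Logit learner)** *Let $\gamma=0$, $\mu\in(0,1)$, and let $m$ be sufficiently large. For all count-based rates and initial logits, there is a QDP with one state, one action and value $\mu$ in which almost surely*

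$$\liminf_t q_t\le 2/\sqrt m,\qquad \limsup_t q_t\ge1-2/\sqrt m .$$

*If the rewards are instead i.i.d. with mean $\mu$, then $q_t\to\mu$ almost surely.*

## 5 Related Work

Li *et al.* [2006] proved that Q-learning converges under value-preserving aggregation of a finite MDP. Majeed and Hutter [2018] extended this to history-based processes. Later work gives regret bounds under approximate uniformity [Dong *et al.*, 2022] and weakens uniformity for a variant of Q-learning [Eberhard *et al.*, 2026]. Another line treats non-Markov processes by averaging over a stationary regime [Kara and Yüksel, 2023; Chandak *et al.*, 2024], which a QDP need not have. All of these learners update values directly.

The closest results on quantile learning are those of Rowland *et al.* [2023; 2024]. For policy evaluation in an MDP, they prove convergence to a set of fixed points whose means are within $1/(2m(1-\gamma))$ of the true value, in our normalization. Theorem 5 shows that this guarantee fails in QDPs and gives the bound on overestimation that replaces it. Lyle *et al.* [2019] observed that nonlinear parameterizations can make distributional and expected updates differ. Our results concern errors that survive infinite data and vanishing learning rates. We know of no earlier analysis of the quantile or logit learner in QDPs.

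Two classical ideas enter the proofs. The last step of Theorem 4 is the linear-algebra argument behind Osband's principle [Osband, 1985]. Theorem 5(a) propagates a tail bound in the manner of Ville's inequality [Ville, 1939]. The function $\Phi$ is also the prophet bound of Hill and Kertz [1983], the supremum of the expected maximum of a $[0,1]$-valued martingale with mean $\mu$.

## 6 Proofs

### 6.1 Proof of Theorem 4

Consistency gives $q(\bar\theta)=q^*$. Fix $(s,a)$ and let $\psi(r,s')$ be the left side of (3).

**Zero mean TD error implies zero mean movement.** Let $p'$ be a finitely supported law with $\mathbb E_{p'}\delta=0$, and suppose that $w:=\mathbb E_{p'}\psi\ne0$. Use uniformly random actions, and give the $j$-th nonzero update of each pair the rate $1/j$. For a small $\beta>0$, let round $n$ have two parts.

1. Follow the MDP until every pair has been updated and $\|\theta-\bar\theta\|\le1/n$.
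2. Use the law $p'$ at $(s,a)$ and the MDP elsewhere. Set the rates of all other pairs to zero. Stop when the rates used at $(s,a)$ in this part sum to at least $\beta$.

Both parts end almost surely. The process is a QDP and Assumption 3 holds.

Let $\bar g:=\mathbb E_{p'}g(\bar\theta;s,a,\cdot)$ and fix $\eta>0$. For small $\beta$ and large $n$, the second part stays in a ball around $\bar\theta$ on which $g$ differs from its value at $\bar\theta$ by at most $\eta$, for every outcome of $p'$. The sum of $\alpha\,(g(\bar\theta;s,a,\cdot)-\bar g)$ over all second parts is a convergent martingale. Round $n$ therefore ends within $\eta\beta+o(1)$ of $\bar\theta+\beta\bar g$.

For small $\eta$ and $\beta$, this gives $\|q_t-q^*\|\ge\beta\|w\|/2$ infinitely often, contradicting consistency. Hence $\mathbb E_{p'}\delta=0$ implies $\mathbb E_{p'}\psi=0$.

**Proportionality.** Point masses show that $\psi=0$ wherever $\delta=0$. Two-point laws show that $\psi/\delta$ agrees at any two outcomes where $\delta$ has opposite signs. Both signs occur, so $\psi/\delta$ is constant. ∎

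### 6.2 Proof of Theorem 5(a)

The *drift* of an entry is the conditional mean of the bracket in (2). For each entry, the rate-weighted sum of bracket minus drift is a martingale with summable conditional variances. It therefore converges almost surely, and we work on this event. The *duration* of a block of consecutive updates is the sum of its rates.

**Lemma 7 (Drift)** *Let $z\le z^+$. Suppose an entry starts a block of duration $t$ at or above $z$, and has drift at least $c$ whenever it is below $z^+$. Then it ends at or above*

$$\min\{z^+,\,z+ct\}-o(1),$$

*where the error depends only on the starting time of the block and vanishes as that time grows. The mirror statement holds for upper bounds.*

**Proof.** The noise accumulated over any late interval is $o(1)$. If the entry is below $z^+$ before every update, sum the increments. Otherwise, take the last update before which it was at least $z^+$. That update loses $o(1)$. The remaining updates have some duration $t'\le t$, so the entry ends at or above $z^++ct'-o(1)$. Finally, $z^++ct'\ge\min\{z^+,z+ct\}$. ∎

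**Lemma 8 (Range)** *Every entry eventually lies in $[-o(1),1+o(1)]$.*

**Proof.** Let $M_t\ge0$ be the largest amount by which an entry is negative. The target is supported on $[-\gamma M_t,\infty)$, so an entry below $-\gamma M_t$ has bracket $1-\tau_i>0$. Hence $M_{t+1}\le\max\{M_t,\gamma M_t+1\}$, and $M:=\limsup M_t$ is finite. Lemma 7 gives $M\le\gamma M$, so $M=0$. The argument above $1$ is the same. ∎

**A tail bound survives bootstrapping.** Let $S_t(s,a,y)$ be the fraction of entries at $(s,a)$ that are at least $y$. Let $B_t\ge0$ be the least number such that

$$y\,S_t(s,a,y)\le q^*(s,a)+B_t\qquad\text{for all }s,a\text{ and }y>0. \tag{4}$$

For an outcome $(r,s')$, put $W:=v^*(s')+B_t$. We claim that $\hat S(y)\le(r+\gamma W)/y$. This is trivial if $y\le r+\gamma W$. Otherwise (4) and $r\ge0$ give

$$\hat S(y)\le\frac{\gamma W}{y-r}\le\frac{r+\gamma W}{y}.$$

The right side is linear in $r+\gamma v^*(s')$. By (1), at every history,

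$$\mathbb E_{p_h}\hat S(y)\le\frac{q^*(s,a)+\gamma B_t}{y}. \tag{5}$$

**The excess contracts.** By Lemma 8, $B:=\limsup B_t$ is finite. By (5) and Lemma 7,

$$\limsup_t\theta_t(s,a,i)\le\big(q^*(s,a)+\gamma B\big)/\tau_i .$$

For any $w\ge0$, the fraction of levels $\tau_i\le w$ is at most $w+1/(2m)$. Also, $S_t(s,a,y)=0$ for $y>1+o(1)$. Therefore

$$y\,S_t(s,a,y)\le q^*(s,a)+\gamma B+\tfrac1{2m}+o(1)$$

uniformly in $y$. It follows that $B\le\gamma B+1/(2m)$, so $B\le1/(2m(1-\gamma))$. Since $q_t(s,a)\le\int_0^{1+o(1)}S_t(s,a,y)\,dy$, the claim follows from (4). ∎

### 6.3 Proof of Theorem 5(b)

A distribution with mean $\mu$ can attain Markov's bound $\mu/y$ at only one point $y$. We must make the learner nearly attain it over a long range of $y$ at once. We first describe schedules deterministically, then implement them as QDPs, and finally construct a good one.

**Definition 9 (Plan)** *A plan of value $\mu$ is a finite rooted tree. Each node has finitely many claims $(x,u)$, with position $x>0$ and mass $u>0$. The node's profile $T(y)$ is the largest mass it claims at a position $x\ge y$, or zero if there is none.*

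- *A leaf has one claim, and it satisfies $xu=\mu$.*
- *An inner node has stages $1,\dots,L$. Stage $l$ has a duration $t_l$ and a probability distribution over the children. Let $T_l$ be the corresponding mixture of their profiles. Each claim $(x,u)$ must be justified by nonnegative numbers $z_0=0,z_1,\dots,z_L$ with $z_L\ge x$ such that, for every $l$,*

$$z_l=0\quad\text{or}\quad z_l\le z_{l-1}+t_l\big(T_l(\max\{z_{l-1},z_l\})-u\big). \tag{6}$$

A claim says that a fraction $u$ of the entries can be brought to $x$ or beyond. For now, masses may exceed one. Plans can be rescaled: multiplying positions by $a$, masses by $b$ and durations by $a/b$ gives a plan of value $ab\mu$.

**Lemma 10 (Implementation)** *Take a plan of value $\mu$ with root profile $T$, and give the root depth $1$. Suppose that each leaf, at depth $j$ and with claim $(x,u)$, satisfies $u\le1$ and $\gamma^{-j}x\le1-\gamma$. For any $\varepsilon'>0$ and any count-based rates, there is a one-action QDP that visits every state infinitely often and has a state $s^\circ$ of value $\mu$ such that, for all large $m$, almost surely*

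$$\liminf_t q_t(s^\circ)\ge\int_0^1T(y)\,dy-\varepsilon'.$$

**Proof.** Fix a small $\eta>0$ and let $m\ge1/\eta$.

*States and values.* The states are the nodes, a state $s^\circ$ and a hub. Assign the value $\mu$ to $s^\circ$, the value $\gamma^{-j}\mu$ to nodes at depth $j$, and a small value $v\in(0,\gamma\mu]$ to the hub. The following transitions are available.

- The state $s^\circ$ moves to the root, and an inner node moves to a child. Both pay zero.
- A leaf at depth $j$ moves to the hub. It pays $\gamma^{-j}x$ with probability $u-\gamma^{j+1}v/x$, and zero otherwise. Choose $v$ so that this probability is at least $\max\{0,u-\eta\}$ for every leaf.
- The hub pays zero. To *visit* a chosen state of value $V$, it moves there with probability $(1-\gamma)v/(\gamma(V-v))$, and otherwise stays and tries again.

All these laws have zero mean TD error, so every schedule of visits gives a QDP with the assigned values. A visit continues down the tree, through arbitrary children unless specified, and returns to the hub.

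To *run* an inner node at depth $j$, execute its stages in order. In stage $l$, visit the node repeatedly, drawing the child from that stage's distribution, until the duration reaches $\gamma^{-j}t_l$. To run a leaf, visit it for duration $1/\eta$.

*The schedule.* In round $n$, define Prepare$(s,N)$ recursively.

1. Visit $s$ at least once, and until all its future rates are at most $1/(nN)$.
2. The number $N'$ of visits needed to run $s$ is now determined. Call Prepare$(c,N')$ for each child $c$.
3. Run $s$.

Round $n$ consists of Prepare$(\text{root},1)$ followed by one visit to $s^\circ$. Each round ends almost surely and visits every state. Preparing a child visits neither its parent nor its siblings. While a node runs, each entry of each child moves by at most $1/n$.

*The claims come true.* We prove the following by induction on the height $k$ of a node. After a node at depth $j$ has run, for each of its claims $(x,u)$,

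$$\text{every entry with }\tau_i\le u-(k+2)\eta\text{ is at least }\gamma^{-j}x-o(1), \tag{7}$$

where $o(1)$ vanishes as $n\to\infty$. By (6), no claimed mass exceeds one. The entries in (7) therefore make up a fraction at least $u-(k+3)\eta$.

At a leaf, Lemma 8 applied to the hub shows that these entries have drift at least $\eta$ below $\gamma^{-j}x-o(1)$. They start above $-o(1)$, so Lemma 7 gives (7).

At an inner node of height $k$, the induction hypothesis shows that during stage $l$, for each $z>0$,

$$\mathbb E\,\hat S(y)\ge T_l(z)-(k+2)\eta\qquad\text{whenever }y<\gamma^{-j}z-o(1).$$

The entries in (7) thus have drift at least $T_l(z)-u$ there. Take $z=\max\{z_{l-1},z_l\}$. By Lemma 7 and (6), stage by stage, they finish stage $l$ at or above $\gamma^{-j}z_l-o(1)$. Stages with $z_l=0$ are covered by Lemma 8. This proves (7).

Every update of $s^\circ$ uses a freshly prepared root. Let $k$ be the height of the root and $(x,u)$ one of its claims. The entries of $s^\circ$ with $\tau_i\le u-(k+4)\eta$ have drift at least $\eta$ below $x-o(1)$, so their lower limit is at least $x$. With Lemma 8, this gives $\liminf q_t(s^\circ)\ge\int_0^1T-(k+5)\eta$. Take $\eta$ small. ∎

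**Combining plans.** Call a finite list of pairs $(x_i,u_i)$ *reachable* if, for every $\eta>0$, some plan of value $1$ has root profile $T(x_i)\ge u_i-\eta$ for all $i$. Reachability is preserved by lowering positions or masses, and by taking limits of masses. It has two further properties.

*Mixing.* For fixed positions, the reachable mass vectors form a convex set. To see this, put two plans under a new root and mix them in one stage of duration $\max_i x_i/\eta$. This justifies the mixed masses less $2\eta$. Claims with nonpositive mass are omitted.

*Moving.* Suppose that $(x_i^\circ,u_i)$ and $(x_i^+,v_i)$ are reachable lists, and that for some $t>0$ and all $i$,

$$\max\{x_i^\circ,x_i\}\le x_i^+,\qquad x_i\le x_i^\circ+t(v_i-u_i). \tag{8}$$

Then $(x_i,u_i)$ is reachable. Use the first plan for duration $\max_i x_i^\circ/\eta$ and the second for duration $t$. The sequence $0,x_i^\circ,x_i$ justifies the claim $(x_i,u_i-2\eta)$.

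**Lemma 11 (Markov's bound at many points)** *For any finite set of positive positions, the list $(x_i,1/x_i)$ is reachable.*

**Proof.** A leaf handles one position. Assume the lemma for $k$ positions.

For $\rho>1$, let $K_\rho$ be the set of $(\lambda,\lambda')\in[0,1]^2$ such that

$$(x_0,\lambda/x_0),\ (x_1,\lambda'/x_1),\dots,(x_k,\lambda'/x_k)$$

is reachable whenever $x_1,\dots,x_k\ge\rho x_0>0$. This set is closed, convex and closed downwards, and it contains $(1,0)$ and $(0,1)$. Its upper boundary $\lambda'=f(\lambda)$ is therefore continuous, concave and nonincreasing, with $f(\lambda)\ge1-\lambda$. It suffices to show that $c(\rho):=f(1)$ equals $1$ for every $\rho>1$.

*Step 1: $f$ is flat wherever $f(\lambda)<\rho^2\lambda$.* Suppose instead that $f'(\lambda)=-\sigma<0$ at such a point $\lambda\in(0,1)$. Choose $\kappa$, and then $\nu\in(\lambda,1)$ close to $\lambda$, so that

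$$\frac{\sigma}{\rho^2}<\kappa<\frac{\sigma\lambda}{f(\lambda)},\qquad \frac{f(\lambda)-f(\nu)}{\nu-\lambda}<\kappa\rho^2 .$$

Take any $x_1,\dots,x_k\ge\rho x_0$ and a small $\beta>0$. Apply the moving property to the following data.

| | $x_i^\circ$ | $u_i$ | $x_i^+$ | $v_i$ |
|---|---|---|---|---|
| $i=0$ | $x_0/(1+\beta)$ | $\lambda/x_0^\circ$ | $x_0$ | $\nu/x_0$ |
| $i\ge1$ | $(1+\kappa\beta)x_i$ | $f(\lambda)/x_i^\circ$ | $x_i^\circ$ | $f(\nu)/x_i^\circ$ |

Both lists keep the separation $\rho$, so both are reachable. Set $t:=\beta x_0^2/(\nu-\lambda(1+\beta))$. Then $t(v_0-u_0)=\beta x_0$, which gives (8) for $i=0$. For $i\ge1$,

$$t(u_i-v_i)\le\beta x_i\,\frac{f(\lambda)-f(\nu)}{\rho^2(\nu-\lambda(1+\beta))}\le\kappa\beta x_i .$$

The last inequality holds for all $\beta$ below a threshold that does not depend on the positions. So (8) holds, and

$$f\big(\lambda(1+\beta)\big)\ge\frac{f(\lambda)}{1+\kappa\beta}.$$

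Letting $\beta\to0$ gives $\sigma\lambda\le\kappa f(\lambda)$, contrary to the choice of $\kappa$.

Let $\lambda^\circ$ be the unique solution of $f(\lambda)=\rho^2\lambda$. We have shown that $f'=0$ almost everywhere on $(\lambda^\circ,1)$, so $c(\rho)=\rho^2\lambda^\circ$. Since $f(\lambda^\circ)\ge1-\lambda^\circ$,

$$c(\rho)\ge\rho^2/(1+\rho^2). \tag{9}$$

*Step 2: $c(\rho)\ge c(\rho^2)$.* Put $c':=c(\rho^2)$. We check that $(c'/\rho^2,c')\in K_\rho$. If $x_i\ge\rho^2x_0$ for all $i\ge1$, use $(1,c')\in K_{\rho^2}$. Otherwise some $x_i$ lies in $[\rho x_0,\rho^2x_0)$. The induction hypothesis for $x_1,\dots,x_k$ then supplies mass $1/x_i>1/(\rho^2x_0)$ at $x_i$, and hence also at $x_0$.

It follows that $\lambda^\circ\ge c'/\rho^2$, that is, $c(\rho)\ge c'$. Iterating and using (9) gives $c(\rho)\ge c(\rho^{2^j})\to1$. ∎

**Sweeping across scales.** Lemma 11 gives no control over the rewards that its plans need. We therefore use it only on a window of fixed length, and slide the window downwards.

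Fix $\varepsilon\in(0,1/4)$ and put $\rho:=1+\varepsilon$. Choose $k$ with $\rho^{-2k}\le\varepsilon^2(1-\rho^{-2})$. By Lemma 11, some plan $\Pi$ of value $1$ has profile at least $(1-\varepsilon)\rho^{-i}$ at $\rho^i$, for $0\le i<k$. Place its root at depth $2$. Choose $C\ge1$ so that each leaf claim $(x,u)$ at depth $d$ has $u\le C$ and $\gamma^{-d}x\le(1-\gamma)C$. The constant $C$ depends only on $\varepsilon$ and $\gamma$.

Let $x_j:=C\mu\rho^j$ for $0\le j\le J$, where $J$ is largest with $x_J\le1/C$. Obtain $\Pi_j$ from $\Pi$ by multiplying positions by $x_j$ and masses by $\mu/x_j$. Then $\Pi_j$ has value $\mu$ and meets the leaf conditions of Lemma 10. Its profile at $x_i$ is at least $(1-\varepsilon)\mu/x_i$ for $j\le i<j+k$.

A new root uses $\Pi_J,\Pi_{J-1},\dots,\Pi_0$ in this order, giving $\Pi_j$ the duration $x_j^2/(\varepsilon\mu)$. For each $i$, it can claim mass $(1-2\varepsilon)\mu/x_i$ at position $(1-\varepsilon)x_i$. The justifying sequence stays at zero until the stage of $\Pi_i$, rises to $x_i$ in that stage, and stays there while $j>i-k$. In the remaining stages it needs to fall by at most

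$$\frac{\mu}{x_i}\sum_{j\le i-k}\frac{x_j^2}{\varepsilon\mu}\le\frac{\rho^{-2k}x_i}{\varepsilon(1-\rho^{-2})}\le\varepsilon x_i .$$

The root profile therefore satisfies

$$\int_0^1T\ \ge\ (1-\varepsilon)(1-2\varepsilon)(1-\rho^{-1})J\mu\ \ge\ (1-4\varepsilon)\,\mu\ln\frac1{\rho C^2\mu}.$$

The second inequality uses $1-\rho^{-1}\ge(1-\varepsilon)\ln\rho$ and $\rho^{J+1}>1/(C^2\mu)$. Apply Lemma 10 with $\varepsilon'=\mu$. For small $\mu$, the lower limit is at least $(1-5\varepsilon)\mu\ln(1/\mu)$. Renaming $\varepsilon$ completes the proof. ∎

### 6.4 Proof of Theorem 6

**A fixed law is learned.** Let the rewards be i.i.d., and put $\pi:=\mathbb E\hat p$. The update is then a stochastic gradient step on $F(\ell):=\mathrm{KL}(\pi\,\|\,\mathrm{softmax}(\ell))$, a convex function with infimum zero. For any $\ell^\circ$,

$$\mathbb E\big[\|\ell_{t+1}-\ell^\circ\|^2\,\big|\,\ell_t\big]\le\|\ell_t-\ell^\circ\|^2-2\alpha_t\big(F(\ell_t)-F(\ell^\circ)\big)+2\alpha_t^2 .$$

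Choose $\ell^\circ$ with $F(\ell^\circ)\le\eta/2$. Start at any time and stop when $F\le\eta$. Supermartingale convergence and $\sum\alpha_t=\infty$ show that this happens almost surely. Thus $\liminf F(\ell_t)=0$.

The Hessian of $F$ is bounded, so $\mathbb E[F(\ell_{t+1})|\ell_t]\le F(\ell_t)+O(\alpha_t^2)$, and $F(\ell_t)$ converges. Hence $p_t\to\pi$, which proves the last assertion of the theorem.

**Switching flattens the learned law.** Let $I$ consist of the atom $0$ and the top $\lceil\sqrt m\rceil$ atoms. For large $m$, there is a law $\pi$ with support exactly $I$ and mean $\mu$, and the atoms adjacent to $\mu$ lie outside $I$.

In round $n$, draw rewards from $\pi$ until $\|p-\pi\|_1\le e^{-3n}$. Then pay the constant reward $\mu$ until the duration of this second part reaches $n$. The logits are a function of the history, so this defines a QDP of value $\mu$.

In the second part each logit moves by at most $n+1$. Throughout that part, therefore, $p(I^c)\le e^{2(n+1)-3n}\to0$. For $i\in I$ the update is $\ell_i\leftarrow\ell_i-\alpha p_i$.

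Let $\bar\ell$ be the average logit on $I$, and put $\Lambda:=\sum_{i\in I}(\ell_i-\bar\ell)^2$. Let $\tilde p$ be $p$ conditioned on $I$, and let $U$ be uniform on $I$. Since

$$\sum_{i\in I}\tilde p_i(\ell_i-\bar\ell)=\mathrm{KL}(\tilde p\|U)+\mathrm{KL}(U\|\tilde p),$$

each update lowers $\Lambda$ by at least $2\alpha\,p(I)\,\mathrm{KL}(\tilde p\|U)-\alpha^2$. At the switch, $p$ is close to $\pi$, so $\Lambda$ is bounded uniformly over late rounds. Some iterate of round $n$ must therefore have $\mathrm{KL}(\tilde p\|U)=O(1/n)$.

The mean of $U$ is thus a limit point of $q_t$, and it is at least $1-2/\sqrt m$. Using the mirror image of $I$ in every second round gives the other limit point. ∎

## 7 Example Domains

The following small domains are evaluated analytically.

**A bandit with changing risk.** Let $\gamma=0$, with one state and count-based rates. In round $n$, action $a$ pays a Bernoulli$(\mu)$ reward for duration $n$, and then the constant $\mu$ for duration $1$. Assume $\mu\le1/2$.

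By Lemma 7, the first part brings the quantile entries with $\tau_i<\mu$ to $1-o(1)$. After the second part they are still at least $1-\tau_i-o(1)$, while the other entries have risen to at least $\min\{\mu,1-\tau_i\}-o(1)$. Averaging gives

$$\limsup_t q_t(a)\ge\int_0^\mu(1-\tau)\,d\tau+\int_\mu^1\min\{\mu,1-\tau\}\,d\tau-\frac1m=2\mu(1-\mu)-\frac1m .$$

For $\mu=1/4$ this is $3/8-1/m$. Add an action $b$ that always pays $1/3$ and is tried infinitely often. Its estimate converges to $1/3$. For every $m>24$, the quantile learner then prefers the worse action infinitely often, whereas Q-learning eventually never does.

**A stationary version.** Let $a$ pay the Bernoulli reward if the previous action was $a$, and the constant reward otherwise. This is a two-state MDP whose states have equal optimal action-values, and $\phi$ merges them. The behavior policy can now produce the schedule above by alternating stretches of $aaa\dots$ and $baba\dots$. The failure thus occurs already in the setting of Li *et al.* [2006].

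**A model learned at two speeds.** Consider a learner that averages transitions at rate $\alpha$ and rewards at rate $\kappa\alpha$, with $0<\kappa\le1$, and reports the optimal values of its model. It converges in every MDP.

Take a communicating MDP with $\gamma>0$, unique optimal actions, nonconstant $v^*$ and mean rewards inside $(0,1-\gamma)$. Differentiating the Bellman equation shows that the left side of (3) is a fixed nonzero vector times

$$\kappa\,(r-\mathbb Er)+\gamma\,\big(v^*(s')-\mathbb Ev^*(s')\big).$$

This is proportional to the TD error only if $\kappa=1$. By Theorem 4, the learner is not QDP-consistent for any $\kappa<1$.

## 8 Conclusion

Convergence in QDPs depends on the form of the Q-learning update. A smooth consistent learner must reproduce that update at its limit, up to a matrix gain. Among the three standard ways to store a return distribution, probabilities keep the guarantee and logits can lose it entirely. Quantiles overestimate a small value $\mu$ by a factor of up to $(1+o(1))\ln(1/\mu)$.

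Two questions remain open. Our quantile bounds match only as $\mu\to0$, so the exact worst case at a fixed $\mu$ is unknown. Also, condition (3) is necessary but does not ensure stability, and it would be useful to know which matrix gains converge in every QDP.
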